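# The Burn-In of the Linear-Gaussian Bandit Grows with the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to numerical constants, the worst-case Bayesian regret of Thompson sampling in the linear-Gaussian bandit for every prior covariance, noise level and horizon. The worst case is over prior means and action sets of radius $r$. If the prior covariance has eigenvalues $\tau_1^2\ge\dots\ge\tau_d^2$ and $T\ge d$, the prior-dependent "burn-in" has order $r\sum_i\tau_i\sqrt{i+\log T}$. No policy does better once $T\ge d^2$, so the burn-in necessarily grows with the horizon. For a fixed prior the growth saturates: Thompson sampling has regret $O(\sigma d\sqrt T+dr\,\mathbb E\|\theta_\star\|)$, with no logarithmic factors. For every Gaussian prior in dimension $d\ge2$, the second term is, up to a constant, the smallest burn-in that holds uniformly in the horizon and the noise level. The upper bounds use an elliptical potential lemma for the sorted posterior widths.

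## 1 Introduction

A learner in the linear-Gaussian bandit picks actions $A_0,A_1,\dots$ from a fixed compact set $\mathcal A\subset r\mathbb B_2^d$ and observes

$$R_{t+1}=\theta_\star^\top A_t+W_{t+1},\qquad W_{t+1}\overset{\rm iid}{\sim}\mathsf N(0,\sigma^2),\qquad \theta_\star\sim \mathsf N(\mu_0,\Sigma_0).$$

Given the history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$, the posterior is $\mathsf N(\mu_t,\Sigma_t)$, where

$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\sigma^{-2}A_tA_t^\top. \tag{1}$$

Fix a measurable choice $a_\star(\theta)\in\arg\max_{a\in\mathcal A}\theta^\top a$. Thompson sampling draws $\hat\theta_t$ from the posterior and plays $A_t=a_\star(\hat\theta_t)$. With $A_\star=a_\star(\theta_\star)$, the Bayesian regret of a policy $\pi$ is

$$\mathrm{Reg}^\pi(T)=\sum_{t=0}^{T-1}\mathbb E\big[\theta_\star^\top(A_\star-A_t)\big].$$

We drop the superscript for Thompson sampling.

Let $\tau_1^2\ge\dots\ge\tau_d^2>0$ be the eigenvalues of $\Sigma_0$. Zhu, Duchi and Van Roy (2026) prove that

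$$\mathrm{Reg}(T)\le \tilde O(\sigma d\sqrt T)+O\Big(r\sum_{i=1}^d\tau_i\sqrt{d+\log T}\Big). \tag{2}$$

They state this for $\mu_0=0$, but the proof covers every mean (Xu, Zhu and Van Roy, 2026). They summarize the second term as $\tilde O(dr\sqrt{\operatorname{tr}\Sigma_0})$ and interpret it as a burn-in, an initial charge for shrinking the prior to the scale of the noise.

An initial charge should not depend on how long the game lasts, yet the term in (2) contains $T$. We ask whether this dependence is real: **does a diffuse prior cost more at longer horizons?**

It does. In the worst case, the $i$th principal direction of the prior costs

$$r\tau_i\sqrt{i+\log T}.$$

Thus the dimension $d$ in (2) can be replaced by the index $i$ (Section 2), while no policy can remove the $\log T$ (Section 4). The reason is that a longer horizon makes it worthwhile to try actions that are less likely to be optimal, and those actions are more expensive to try.

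For a fixed prior, the price of a trial cannot rise forever. We show that the burn-in levels off at order $dr\,\mathbb E\|\theta_\star\|$. It reaches this level for every prior with $d\ge2$, including centered priors with arbitrarily fast spectral decay.

**Related work.** The closest work is that of Zhu et al. (2026), whose upper and lower bounds on the burn-in do not match for general spectra. The table compares orders of magnitude for $r=1$ and $T\ge d^2\ge4$. Their lower bound concerns a centered prior on the ball.

| $\tau_i$ | Their lower bound | Their upper bound | Worst-case burn-in (this paper) |
|---|---|---|---|
| $1$ | $d^{3/2}$ | $d\sqrt{d+\log T}$ | $d\sqrt{d+\log T}$ |
| $1/i$ | $\log d$ | $\sqrt{d+\log T}\,\log d$ | $\sqrt d+\sqrt{\log T}\,\log d$ |
| $1/i^2$ | $1$ | $\sqrt{d+\log T}$ | $\sqrt{\log T}$ |

Other relevant results are the following.

- Kalkanlı and Özgür (2020) give a bound in which $r\sqrt{\operatorname{tr}\Sigma_0}$ multiplies $d\sqrt T$.
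- Russo and Van Roy (2013) obtain an additive term $dC$ for rewards bounded by $C$. We borrow their device of sorting rounds by width.
- Rusmevichientong and Tsitsiklis (2010) prove a $d\sqrt T$ lower bound on the sphere. Zhang, Hadiji and Combes (2025) find the frequentist minimax rate on ellipsoids, including an additive burn-in. That burn-in has no $\log T$, so the effect studied here needs other action sets.
- Gopalan (2026) obtains frequentist regret $O((1+\sigma)d\sqrt T)$ for modified samplers when $r,\|\theta_\star\|\le1$. This bound has no logarithms, but after rescaling, the size of $\theta_\star$ multiplies $d\sqrt T$.
- Singhvi, Zou and Bhattacharjee (2026) compute exact limiting regret for isotropic priors and random Gaussian arms when $T$ is proportional to $d$.

## 2 Analysis

Throughout, $\sigma>0$, $T\ge1$, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ hides only numerical constants. Set $\tau_i=0$ for $i>d$, and let $\epsilon_k=(\sum_{i>k}\tau_i^2)^{1/2}$. Define the long-run and burn-in terms

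$$L_T=\min_{k\in\{0,1,\dots\}}\big\{\sigma k\sqrt T+rT\epsilon_k\big\},\qquad B_T=r\sum_{i=1}^T\tau_i\sqrt{i+\log T}+rT\epsilon_T .$$

We always have $L_T\le\sigma d\sqrt T$, and $\epsilon_T=0$ when $T\ge d$.

**Theorem 1.** *For every $\mu_0$ and every $\mathcal A\subset r\mathbb B_2^d$,*
$$\mathrm{Reg}(T)\lesssim L_T+B_T .$$

This bound involves neither the prior mean nor, explicitly, the dimension. Allowing both to appear removes the horizon from the burn-in.

**Theorem 2.** *For every $\mu_0$ and every $\mathcal A\subset r\mathbb B_2^d$,*
$$\mathrm{Reg}(T)\lesssim \sigma d\sqrt T+dr\,\mathbb E\|\theta_\star\| .$$

For centered priors, Theorem 2 is the headline bound of Zhu et al. with all logarithmic factors removed from both terms.

### 2.1 Proof of Theorem 1

Rescaling $\theta_\star$ and $\mathcal A$, we take $r=1$ in all proofs. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $H_t$. Since $\hat\theta_t$ and $\theta_\star$ are conditionally i.i.d.,

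$$\mathrm{Reg}(T)=\sum_{t<T}\mathbb E X_t,\qquad X_t=(\hat\theta_t-\mu_t)^\top A_t .$$

Let $s_t=(A_t^\top\Sigma_tA_t)^{1/2}$ be the *width* of round $t$. Our first lemma is a pathwise form of the standard bound on the localized Gaussian complexity of an ellipsoid (cf. Mendelson, 2002).

**Lemma 1.** *There are random variables $\zeta_t\ge0$ with $\mathbb E e^{\zeta_t^2/8}\le8$ such that, simultaneously for all integers $k\ge0$,*
$$|X_t|\le(2\sqrt k+\zeta_t)s_t+2\epsilon_k .$$

*Proof.* Work in an eigenbasis of $\Sigma_t$, whose ordered eigenvalues satisfy $\nu_i^2\le\tau_i^2$. Then $\hat\theta_t-\mu_t=(\nu_ig_i)_i$, with $g$ standard normal given $H_t$. Put
$$\zeta_t^2=2\max_{0\le l\le d}\sum_{i\le l}(g_i^2-2).$$
Since $\mathbb E\exp(\frac14\sum_{i\le l}g_i^2)=2^{l/2}$, we get $\mathbb Ee^{\zeta_t^2/8}\le\sum_{l\ge0}(2/e)^{l/2}<8$.

If $s_t=0$, then $X_t=0$. Otherwise let $c_i=\min(\tau_i,s_t)$, so that $\sum_i\nu_i^2A_{t,i}^2/c_i^2\le2$. Cauchy–Schwarz, followed by summation by parts against the nonincreasing sequence $c_i^2$, gives
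$$X_t^2\le2\sum_ic_i^2g_i^2\le4\sum_ic_i^2+c_1^2\zeta_t^2\le4ks_t^2+4\epsilon_k^2+s_t^2\zeta_t^2. \qquad\square$$

Call round $t<T$ *wide* if $s_t>\sqrt2\sigma$, and *narrow* otherwise. Let $N$ be the number of wide rounds and $s_{(1)}\ge\dots\ge s_{(N)}$ their widths. Let $\Lambda=\max_{t<T}\zeta_t$. Applying Lemma 1 with $k=j$ to the $j$th widest round yields

$$\sum_{t<T}|X_t|\le\underbrace{\sum_{t\text{ narrow}}|X_t|}_{(I)}+\underbrace{2\sum_{j\le N}\big(\sqrt j\,s_{(j)}+\epsilon_j\big)}_{(II)}+\underbrace{\sum_{j\le N}\Lambda s_{(j)}}_{(III)}. \tag{3}$$

We bound these terms with two potential lemmas, proved in Section 3.

**Lemma 2 (ordered elliptical potential lemma).** *For any sequence of actions in $\mathbb B_2^d$, any $q\in(0,2]$ and any $j\le N$,*
$$\sum_{l\le j}s_{(l)}^q\le\frac3q\sum_{i\le j}\tau_i^q .$$

**Lemma 3.** *Under Thompson sampling, for all integers $k\ge1$ and $0\le t<T$,*
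$$\big\|\min(s_t,\sqrt2\sigma)\big\|_{L^{4/3}}\lesssim\sigma\sqrt{\frac k{t+1}}+\sigma\Big(\frac{\mathbb EN}{t+1}\Big)^{3/4}+\tau_{k+1}.$$

#### 2.1.1 Controlling terms (II) and (III)

Let $S=\sum_{i\le T}\sqrt i\,\tau_i$. Lemma 2 with $q=1/2$, Cauchy–Schwarz, and $\sum_{i\le j}i^{-3/4}\le4j^{1/4}$ give
$$s_{(j)}\le\frac{36}{j^2}\Big(\sum_{i\le j}\sqrt{\tau_i}\Big)^2\le144\,j^{-7/4}\sum_{i\le j}i^{3/4}\tau_i .$$
Now $\sum_{j\ge i}j^{-5/4}\le5i^{-1/4}$, and each $s_{(j)}$ exceeds $\sigma$. Hence, on every path,

$$\sum_{j\le N}\sqrt j\,s_{(j)}\lesssim S\qquad\text{and}\qquad\sigma N^{3/2}\lesssim S. \tag{4}$$

Next, put $\delta_l=\tau_l-\tau_{l+1}$ for $l<T$ and $\delta_T=\tau_T$, so that $\tau_i=\sum_{l=i}^T\delta_l$ for $i\le T$. The triangle inequality gives $\epsilon_j\le\epsilon_T+\sum_{l=j+1}^T\delta_l\sqrt l$. Therefore
$$\sum_{j=1}^T\epsilon_j\le T\epsilon_T+\sum_{l\le T}\delta_l\,l^{3/2}\le T\epsilon_T+\tfrac32S,$$
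and $(II)\lesssim S+T\epsilon_T$.

Since $\mathbb Ee^{\Lambda^2/8}\le8T$, we have $\mathbb E\Lambda^4\lesssim(1+\log T)^2$. Lemma 2 with $q=1$ then shows that
$$\mathbb E(III)\lesssim\sqrt{1+\log T}\sum_{i\le T}\tau_i\le B_T.$$

#### 2.1.2 Controlling term (I)

Let $k_0$ attain the minimum in $L_T$. If $k_0=0$, Lemma 1 and $s_t\le\epsilon_0$ give $\mathbb E(I)\lesssim T\epsilon_0=L_T$.

Otherwise take $k=2k_0$, for which $\sqrt k\,\tau_{k+1}\le\sqrt2\,\epsilon_{k_0}$. Since $\|2\sqrt k+\zeta_t\|_{L^4}\lesssim\sqrt k$, Hölder's inequality and Lemmas 1 and 3 give
$$\mathbb E(I)\lesssim T\epsilon_{k_0}+\sigma k\sqrt T+\sigma\sqrt k\,(\mathbb EN)^{3/4}T^{1/4}.$$
The last term is the geometric mean of $\sigma k\sqrt T$ and $\sigma(\mathbb EN)^{3/2}$. By (4), it is $\lesssim L_T+S$.

#### 2.1.3 Finalizing the proof

We have shown that

$$\mathbb E\big[(I)+(II)\big]\lesssim L_T+S+T\epsilon_T. \tag{5}$$

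Since $S+T\epsilon_T\le B_T$, adding the bound on $\mathbb E(III)$ proves the theorem. $\square$

### 2.2 Proof of Theorem 2

Only term (III) produces a logarithm. We first show that each of its summands can be capped.

Let $b_t=2\|\mu_t\|+2\epsilon_0$ and $M_t=\max_{a\in\mathcal A}(\hat\theta_t-\mu_t)^\top a$. Because $A_t$ maximizes $\hat\theta_t^\top a$,
$$M_t-2\|\mu_t\|\le X_t\le M_t.$$
Given $H_t$, the variable $M_t$ is a $\tau_1$-Lipschitz function of a standard normal vector, and Markov's inequality gives $\mathbb P_t(M_t>b_t)\le1/4$. Write this probability as $\bar\Phi(z)$, where $\bar\Phi$ is the normal tail function and $z\in[0,\infty]$. Gaussian isoperimetry (Borell, 1975) yields, for $u\ge0$,
$$\mathbb P_t(M_t>b_t+u)\le\bar\Phi(z+u/\tau_1)\le\bar\Phi(z)\,e^{-u^2/(2\tau_1^2)} .$$
Integrating over $u$, we obtain
$$\mathbb E_t(M_t-b_t)_+\le2\epsilon_0\,\mathbb P_t(M_t>b_t)\le2\epsilon_0\,\mathbb P_t(X_t>2\epsilon_0)\le\mathbb E_t\min(|X_t|,b_t).$$
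Thus $\mathbb E_tX_t\le2\,\mathbb E_t\min(|X_t|,b_t)$. With $b=\max_{t<T}b_t$, the decomposition (3) and the bound (5) give

$$\mathrm{Reg}(T)\lesssim L_T+S+T\epsilon_T+\mathbb E\sum_{j\le N}\min(\Lambda s_{(j)},b). \tag{6}$$

Doob's inequality shows that $\mathbb Eb\le2\|\mu_0\|+6\epsilon_0$. Moreover, $\|\mu_0\|\le\mathbb E\|\theta_\star\|$ and $\sqrt{2/\pi}\,\epsilon_0\le\mathbb E\|\theta_\star-\mu_0\|\le2\,\mathbb E\|\theta_\star\|$. Since $S+T\epsilon_T\le2d\epsilon_0$, only the last sum in (6) remains. We split it at width $\sqrt{\sigma\tau_1}$.

Suppose $n$ wide rounds have $s_t^2>\sigma\tau_1$, and put $\gamma=\tau_1/\sigma$. Run (1) with only these $n$ actions, which can only increase their widths. Each update multiplies the determinant of the precision by at least $\max(3,1+\gamma)$. By the AM–GM inequality, the total factor is at most
$$(1+n\gamma^2/d)^d\le(1+n/d)^d(1+\gamma)^{2d}.$$
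If $n\ge2d$, it follows that $3^{n/d-2}\le1+n/d$. Hence $n\le4d$, and these rounds contribute at most $4db$.

By Lemma 2 with $q=1/2$, the other wide rounds contribute at most
$$\Lambda(\sigma\tau_1)^{1/4}\sum_{j\le N}\sqrt{s_{(j)}}\le6d\,\Lambda\sigma^{1/4}\tau_1^{3/4}\le6d(\sigma\Lambda^4+\tau_1).$$
Finally, $\mathbb E\Lambda^4\lesssim(1+\log T)^2\lesssim\sqrt T$. $\square$

## 3 The potential lemmas

The generalized elliptical potential lemma of Zhu et al. charges the wide rounds to the whole spectrum. Lemma 2 refines it by charging the $j$ widest rounds to the $j$ largest eigenvalues. Their freedom in the exponent matters here: the weights $\sqrt j$ in (4) were handled with $q=1/2$, whereas their regret bound uses only $q=1$.

### 3.1 Proof of Lemma 2

Zhu et al. (2026, Section 3.1) prove the following one-step inequality. If $V\succ0$, $\|u\|\le1$, $u^\top V^{-1}u>2$ and $0<p\le1$, then

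$$(u^\top V^{-1}u)^p\le\frac3{2p}\Big(\operatorname{tr}V^{-p}-\operatorname{tr}(V+uu^\top)^{-p}\Big). \tag{7}$$

Run (1) using only the actions of the $j$ widest rounds, in their original order, and call the final covariance $\tilde\Sigma$. Omitting updates only enlarges the covariance, so each retained action has at least its original width. We may therefore apply (7) at every step, with $V=\sigma^2\Sigma^{-1}$ and $p=q/2$. Telescoping gives
$$\sum_{l\le j}s_{(l)}^q\le\frac3q\Big(\operatorname{tr}\Sigma_0^{q/2}-\operatorname{tr}\tilde\Sigma^{q/2}\Big).$$
The matrix $\Sigma_0-\tilde\Sigma$ has rank at most $j$. By Weyl's inequality, the $i$th eigenvalue of $\tilde\Sigma$ is at least $\tau_{i+j}^2$, and the lemma follows. $\square$

### 3.2 Proof of Lemma 3

We track the width of $A_\star$, which has the same law as $s_t$ and is nonincreasing along every path. The comparison of trace and Frobenius norm below comes from Russo and Van Roy (2016). Using a power potential to avoid a logarithm is in the spirit of Lattimore and Szepesvári (2019).

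Define
$$v_t=\frac{A_\star^\top\Sigma_tA_\star}{2\sigma^2},\qquad F_t=\mathbb E\min(v_t,1)^{2/3},\qquad p_t=\mathbb P(v_t>1),\qquad \eta=\frac{\tau_{k+1}}{\sigma}.$$
The norm in the lemma equals $\sqrt2\sigma F_t^{3/4}$. The $p_t$ are nonincreasing and $\sum_{t<T}p_t=\mathbb EN$, so $p_t\le\mathbb EN/(t+1)$.

Given $H_t$, the vectors $x=\Sigma_t^{1/2}A_t/(\sqrt2\sigma)$ and $y=\Sigma_t^{1/2}A_\star/(\sqrt2\sigma)$ are i.i.d. By the Sherman–Morrison formula,
$$v_t-v_{t+1}=\frac{2(x^\top y)^2}{1+2\|x\|^2}.$$
Let $\chi(x)=\mathbf 1\{\eta<\|x\|\le1\}$. Concavity of $v^{2/3}$ implies
$$\min(v_t,1)^{2/3}-\min(v_{t+1},1)^{2/3}\ge\tfrac49\,\|y\|^{-2/3}(x^\top y)^2\chi(x)\chi(y).$$
Symmetrize in $(x,y)$ and apply AM–GM. The conditional expectation of the right side is then at least $\frac49\|\Gamma\|_F^2$, where
$$\Gamma=\mathbb E_t\big[\chi(x)\|x\|^{-1/3}xx^\top\big].$$

Let $P$ project onto the top $\min(k,d)$ eigenvectors of $\Sigma_t$. When $\chi(x)=1$, we have $\|(I-P)x\|^2\le\eta^2/2\le\|x\|^2/2$. Thus
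$$\sqrt k\,\|\Gamma\|_F\ge\operatorname{tr}(P\Gamma)\ge\tfrac12\,\mathbb E_t\big[\chi(x)\|x\|^{5/3}\big].$$
Taking expectations and using Jensen's inequality,

$$F_t-F_{t+1}\ge\frac1{9k}\Big(\mathbb E\big[\chi(x)\|x\|^{4/3}\big]\Big)^{5/2}\ge\frac1{9k}\big(F_t-p_t-\eta^{4/3}\big)_+^{5/2}. \tag{8}$$

Now fix $t\ge1$ and put $G_j=F_j-2\,\mathbb EN/(t+1)-\eta^{4/3}$. Suppose $G_t>0$. For $\lfloor t/2\rfloor\le j<t$, inequality (8) gives $G_j-G_{j+1}\ge G_j^{5/2}/(9k)$, and convexity then gives $G_{j+1}^{-3/2}-G_j^{-3/2}\ge1/(6k)$. There are at least $(t+1)/4$ such indices $j$. Whatever the sign of $G_t$, we conclude that
$$F_t\le\Big(\frac{24k}{t+1}\Big)^{2/3}+\frac{2\,\mathbb EN}{t+1}+\eta^{4/3}.$$
This also holds at $t=0$, because $F_0\le1$. Raising both sides to the power $3/4$ proves the lemma. $\square$

## 4 Matching lower bounds

Both upper bounds are sharp. The proofs for this section appear in Appendix A.

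**Theorem 3.** *For every $\Sigma_0\succ0$, $\sigma$, $r$ and $T$, there are a mean $\mu_0$ and a compact $\mathcal A\subset r\mathbb B_2^d$ such that*
$$\mathrm{Reg}(T)\gtrsim L_T+B_T.$$
*If $T\ge d^2$, every policy satisfies this lower bound on the same instance.*

Together, Theorems 1 and 3 give
$$\sup_{\mu_0,\mathcal A}\mathrm{Reg}(T)\asymp L_T+B_T\quad\text{for all }T,$$
and, for $T\ge d^2$,
$$\sup_{\mu_0,\mathcal A}\inf_\pi\mathrm{Reg}^\pi(T)\asymp\min_k\big\{\sigma k\sqrt T+rT\epsilon_k\big\}+r\sum_{i=1}^d\tau_i\sqrt{i+\log T}.$$
For fixed $\sigma$, the first term dominates as $T\to\infty$. For any fixed $T$, the second dominates once the prior is sufficiently diffuse relative to the noise.

The next theorem fixes the whole prior, including its mean.

**Theorem 4.** *For every prior $\mathsf N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$ and $d\ge2$, there are a compact $\mathcal A\subset r\mathbb B_2^d$ and $T_0<\infty$ such that, for all $T\ge T_0$, all $\sigma>0$ and all policies $\pi$,*
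$$\mathrm{Reg}^\pi(T)\ge\tfrac1{13}\,dr\,\mathbb E\|\theta_\star\| .$$

Consider any guarantee $\mathrm{Reg}^\pi(T)\le f(\sigma,T)+B$ that holds for all action sets of radius $r$, where $f\to0$ as $\sigma\to0$ and $B$ is independent of $\sigma$ and $T$. Theorem 4 forces $B\gtrsim dr\,\mathbb E\|\theta_\star\|$, and Theorem 2 attains this value.

For centered priors with polynomial decay, we can also identify the rate at which the burn-in grows before it saturates.

**Corollary 5.** *Let $\mu_0=0$, $r=1$, $d\ge1+\log T$, and $\tau_i=i^{-\alpha}$ for $i\le d$, where $\alpha>3/2$. Up to constants depending only on $\alpha$,*
$$\sup_{\mathcal A}\mathrm{Reg}(T)\asymp\sup_{\mathcal A}\inf_\pi\mathrm{Reg}^\pi(T)\asymp L_T+(1+\log T)^{1/(2\alpha)} .$$

## 5 Extension to strongly log-concave distributions

Theorem 1 also holds when the prior is $\Sigma_0^{-1}$-strongly log-concave and the noise is centered and $\sigma^{-2}$-strongly log-concave.

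Define $\Sigma_t$ by (1), and let $\mu_t$ be the posterior mean. Zhu et al. (2026, Appendix B) show that the posterior is $2\Sigma_t$-sub-Gaussian. In the notation of Lemma 1, this says that $g'=g/\sqrt2$ satisfies $\mathbb E_te^{v^\top g'}\le e^{\|v\|^2/2}$ for all $v$. For an independent $Z\sim\mathsf N(0,I_l)$,
$$\mathbb E\exp\Big(\tfrac14\sum_{i\le l}g_i'^2\Big)=\mathbb E\exp\Big(\tfrac1{\sqrt2}\sum_{i\le l}Z_ig_i'\Big)\le\mathbb Ee^{\|Z\|^2/4}=2^{l/2}.$$
Lemma 1 therefore holds for $X_t/\sqrt2$. The rest of the proof uses only the recursion (1) and the fact that $\hat\theta_t$ and $\theta_\star$ are conditionally i.i.d.

## 6 Conclusions

The burn-in and the long-run regret separate additively with no logarithmic loss, but the burn-in is not a one-time charge. In the worst case each principal direction of the prior costs $r\tau_i\sqrt{i+\log T}$, and for a fixed prior the total rises to order $dr\,\mathbb E\|\theta_\star\|$.

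Two cases remain unresolved up to constants. One is the optimal regret over all policies when $T<d^2$. The other is the finite-horizon worst case for a prescribed mean and a general spectrum. We have not tried to optimize numerical constants, and the one in Theorem 3 is very small.

## A Proofs for Section 4

We take $r=1$ and work in an eigenbasis $e_1,\dots,e_d$ of $\Sigma_0$, so the coordinates $\theta_i$ of $\theta_\star$ are independent. We regard a policy as a deterministic function of the history and an independent random seed.

Write $\varphi$ for the standard normal density. For $g\sim\mathsf N(0,1)$ and $\lambda\ge0$,

$$\mathbb E(g-\lambda)_+\ge\mathbb P(\lambda+1\le g\le\lambda+2)\ge\varphi(\lambda+2). \tag{9}$$

The following lemma expresses the trade-off in Weitzman's (1979) search problem: a policy must either pay to inspect an action or risk missing it.

**Lemma 4.** *Let $\mathcal A=\mathcal A_0\cup\{u_i:i\in I\}$, where $u_i\in\{\pm e_i\}$ and $\mathcal A_0$ is a nonempty compact set supported on the coordinates outside $I$. Put $Y_i=\theta_\star^\top u_i$ and $h_i=\max_{a\in\mathcal A\setminus\{u_i\}}\theta_\star^\top a$. Every policy satisfies*
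$$\mathrm{Reg}^\pi(T)\ge\frac12\sum_{i\in I}\mathbb E\min\Big\{\mathbb E[(h_i-Y_i)_+\mid h_i],\ T\,\mathbb E[(Y_i-h_i)_+\mid h_i]\Big\}.$$

*Proof.* Let $E_i$ be the event that $u_i$ is played before time $T$. The realized regret is at least $\sum_i\mathbf 1_{E_i}(h_i-Y_i)_+$. It is also at least $T\sum_i\mathbf 1_{E_i^c}(Y_i-h_i)_+$, because at most one index has $Y_i>h_i$.

Until $u_i$ is played, the history does not involve $\theta_i$. Hence $(E_i,h_i)$ is independent of $Y_i$. Average the two bounds and take expectations. $\square$

### A.1 Proof of Theorem 3

We give four instances, each responsible for part of $L_T+B_T$. The theorem follows by selecting the instance with the largest bound. The first three bounds hold for all policies and all $T$.

**The term $L_T$.** We use a weighted version of the standard hypercube (Lattimore and Szepesvári, 2020, Chapter 24). Let $\eta=\sigma/\sqrt T$. By the minimax theorem,
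$$\max_{w\ge0,\ \|w\|\le1}\sum_i\min(w_i\tau_i,\eta)=\min_{z\in[0,1]^d}\Big\{\eta\sum_iz_i+\Big(\sum_i(1-z_i)^2\tau_i^2\Big)^{1/2}\Big\}.$$
If exactly $k$ of the $z_i$ are at least $1/2$, the expression in braces is at least $(\eta k+\epsilon_k)/2$. So there is $w\ge0$ with $\|w\|\le1$, $w_i\tau_i\le\eta$ for all $i$, and $\sum_iw_i\tau_i\ge L_T/(2T)$.

Take $\mu_0=0$ and $\mathcal A=\prod_i\{\pm w_i\}$. For $t\le T$,
$$(\Sigma_t)_{ii}\ge\frac1{(\Sigma_t^{-1})_{ii}}\ge\frac1{\tau_i^{-2}+Tw_i^2/\sigma^2}\ge\frac{\tau_i^2}2,$$
so $\mathbb E\mu_{t,i}^2\le\tau_i^2/2$. Each round therefore has expected regret at least
$$\sum_iw_i\big(\mathbb E|\theta_i|-\mathbb E|\mu_{t,i}|\big)\ge\big(\sqrt{2/\pi}-\sqrt{1/2}\big)\sum_iw_i\tau_i\gtrsim L_T/T.$$

**The term $T\epsilon_T$.** If $\epsilon_T\le2\sqrt T\tau_{T+1}$, then $T\epsilon_T\le3\sum_{i\le T}\sqrt i\,\tau_i$, and the remaining two instances cover this term.

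Otherwise we use a rank argument, as in Zhang et al. (2025) and Zhu et al. (2026). Take $\mu_0=0$, and let $\mathcal A$ be the unit ball on the coordinates $i>T$. The optimal expected reward is at least $\sqrt{2/\pi}\,\epsilon_T$. The matrix $\Sigma_0-\Sigma_t$ is supported on these coordinates and has rank at most $t$, so
$$\mathbb E\|\mu_t\|^2=\mathbb E\operatorname{tr}(\Sigma_0-\Sigma_t)\le T\tau_{T+1}^2\le\epsilon_T^2/4.$$
The regret is thus at least $(\sqrt{2/\pi}-1/2)\,T\epsilon_T$.

**The leading eigenvalue.** Apply Lemma 4 with $\mathcal A=\{0,e_1\}$ and $\mu_0=-\lambda\tau_1e_1$, where $\lambda=\sqrt{\log T}$. By (9),

$$\mathrm{Reg}^\pi(T)\ge\frac{\tau_1}2\min\big\{\mathbb E(\lambda-g)_+,\ e^{\lambda^2}\varphi(\lambda+2)\big\}\gtrsim\tau_1\sqrt{1+\log T}. \tag{10}$$

**The remaining eigenvalues.** Let $c_0=e^{-1600}/5$, $K=\lceil c_0^{-2}\rceil$ and $D=\min(d,\lceil T/K\rceil)$. Comparing index $i$ with $\lceil i/K\rceil$ shows that
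$$\sum_{i\le T}\tau_i\sqrt{i+\log T}\le K^{3/2}\sum_{i\le D}\tau_i\sqrt{i+\log T}.$$
The bound (10) covers the indices $i<16$. It remains to force regret of order $\sum_{16\le i\le D}\tau_i\sqrt{i+\log T}$. We build one branch of actions for each dyadic block of the spectrum. Each branch is unlikely to contain the optimum, but ruling it out takes many expensive plays.

*Step 1: the instance.* For each $n\in\{4,8,16,\dots\}$ with $4n\le D$, note that $n\le T/K$. Pick distinct indices $i_0,\dots,i_n\in(2n,4n]$, and set
$$\kappa_n=\tau_{4n}/\sqrt2,\qquad\lambda_n=\big(400+\tfrac18\log(T/n)\big)^{1/2}.$$
Branch $n$ consists of the vectors
$$\kappa_n\Big(\frac{e_{i_0}}{\tau_{i_0}}+\sum_{l=1}^nu_l\frac{e_{i_l}}{\tau_{i_l}}\Big),\qquad u\in\mathbb B_2^n,$$
all of norm at most one. Let $\mathcal A$ be the union of the branches and $\{0\}$.

In each branch, give coordinate $i_0$ the prior mean $-(\sqrt n+\lambda_n)\tau_{i_0}$. Give all other coordinates mean zero. The mean rewards in branch $n$ are then
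$$\kappa_n\big(g_0+u^\top g-\sqrt n-\lambda_n\big),$$
where $(g_0,g)\in\mathbb R^{1+n}$ is standard normal and independent across branches.

The function $g_0+\|g\|$ is $\sqrt2$-Lipschitz and has mean at most $\sqrt n$. By Gaussian concentration, the probability that some branch contains a nonnegative mean reward is at most
$$\sum_ne^{-\lambda_n^2/4}\le\frac{e^{-100}}{1-2^{-1/32}}<\frac18.$$

*Step 2: what $n/4$ plays reveal.* Fix a branch $n$. Condition on the seed, the noise sequence, and all coordinates of $\theta_\star$ other than those in $g$. The policy then accesses $g$ only through adaptively chosen inner products $u^\top g$.

Apply Gram–Schmidt to the directions $u$ of its first $n/4$ plays in this branch, or of all such plays if there are fewer. Append further orthonormal directions until there are exactly $n/4$. Each direction is determined by the preceding inner products and is orthogonal to its predecessors. The resulting inner products with $g$ are therefore i.i.d. standard normal.

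Let $Q_1\sim\chi^2_{n/4}$ be the sum of their squares. Then $Q_2=\|g\|^2-Q_1\sim\chi^2_{3n/4}$ is independent of these inner products and of the variables on which we conditioned.

Let $E_n$ be the event that branch $n$ is played at least $n/4$ times. Let $G_n$ be the event that

- $|g_0|\le4$,
- $|\sqrt{Q_1}-\sqrt n/2|\le6$, and
- all mean rewards in the other branches are negative.

The pair $(E_n,G_n)$ is independent of $Q_2$. For $Q\sim\chi^2_\nu$, we have $\mathbb E(\sqrt Q-\sqrt\nu)^2\le\mathbb E(Q-\nu)^2/\nu=2$. Thus
$$\mathbb P(G_n)\ge1-\tfrac1{16}-\tfrac1{18}-\tfrac18>\tfrac34.$$
On $G_n$, each of the first $n/4$ plays in the branch has mean reward at most

$$\kappa_n\big(4+\sqrt{Q_1}-\sqrt n-\lambda_n\big)\le-\tfrac12\kappa_n(\sqrt n+\lambda_n), \tag{11}$$

because $\lambda_n\ge20$.

*Step 3: an abandoned branch may be optimal.* For $\nu\ge3$, the density $f$ of $\sqrt Q$ has mode $\sqrt{\nu-1}$ and satisfies $(\log f)''\ge-2$ to the right of the mode. The variance is at most $2$, so $\max f\ge1/\sqrt{24}>1/5$. Integrating over $[\sqrt\nu+x,\sqrt\nu+x+1]$ gives
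$$\mathbb P(\sqrt Q\ge\sqrt\nu+x)\ge\tfrac15e^{-(x+2)^2}\qquad(x\ge0).$$
Hence the event $U_n=G_n\cap E_n^c\cap\{\sqrt{Q_2}\ge\sqrt{3n/4}+2\lambda_n-2\}$ satisfies

$$\mathbb P(U_n)\ge c_0\sqrt{n/T}\;\mathbb P(G_n\cap E_n^c). \tag{12}$$

Cauchy–Schwarz gives $\|g\|\ge\frac12\sqrt{Q_1}+\frac{\sqrt3}2\sqrt{Q_2}$. So on $U_n$, the best mean reward in branch $n$ is at least
$$\kappa_n\big(\sqrt3(\lambda_n-1)-\lambda_n-7\big)\ge\kappa_n.$$
On the same event, every action actually played has nonpositive mean reward, by (11) and the definition of $G_n$. The events $U_n$ are disjoint, since on $U_n$ only branch $n$ contains a positive mean reward.

*Step 4: summing over branches.* The optimal mean reward is always nonnegative. Steps 2 and 3 therefore give the two bounds

$$\mathrm{Reg}^\pi(T)\ge\frac18\sum_n\kappa_nn(\sqrt n+\lambda_n)\,\mathbb P(G_n\cap E_n), \tag{13}$$

$$\mathrm{Reg}^\pi(T)\ge c_0\sum_n\kappa_n\sqrt{Tn}\;\mathbb P(G_n\cap E_n^c). \tag{14}$$

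If $T\ge d^2$, then $n(\sqrt n+\lambda_n)\lesssim\sqrt{Tn}$. Averaging (13) and (14) shows that every policy satisfies

$$\mathrm{Reg}^\pi(T)\gtrsim\sum_n\kappa_nn(\sqrt n+\lambda_n). \tag{15}$$

For Thompson sampling, (15) holds at every $T$. Let $C_t$ be the $H_t$-measurable event that branch $n$ was played fewer than $n/4$ times before round $t$. Since $A_t$ and $A_\star$ have the same conditional law,
$$\frac n4\ge\sum_{t<T}\mathbb P(C_t,\ A_t\in\text{branch }n)=\sum_{t<T}\mathbb P(C_t,\ A_\star\in\text{branch }n)\ge T\,\mathbb P(U_n).$$
By (12) and $n\le T/K$, this forces $\mathbb P(G_n\cap E_n^c)\le1/4$. Thus $\mathbb P(G_n\cap E_n)\ge1/2$, and (13) gives (15).

Finally, $n+\lambda_n^2\gtrsim n+\log T$, and $\tau_i\le\sqrt2\,\kappa_n$ for $4n\le i<8n$. These ranges cover $16\le i\le D$. The right side of (15) is therefore $\gtrsim\sum_{16\le i\le D}\tau_i\sqrt{i+\log T}$. $\square$

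### A.2 Proof of Theorem 4

Split the coordinates into two groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. By the triangle inequality, the restriction of $\theta_\star$ to one of them has expected norm at least $\frac12\mathbb E\|\theta_\star\|$. Let $\mathcal A_0$ be the unit ball on that group, and let $I$ be the other group. Choose the signs of the $u_i$ so that $\mathbb EY_i\le0$.

In Lemma 4, we have $\mathbb E[(Y_i-h_i)_+\mid h_i]>0$ almost surely, because $\tau_i>0$. The lower bound in that lemma does not involve $\sigma$ or $\pi$. As $T\to\infty$, it increases to
$$\frac12\sum_{i\in I}\mathbb E(h_i-Y_i)_+\ge\frac12\sum_{i\in I}\mathbb Eh_i\ge\frac{\lfloor d/2\rfloor}4\,\mathbb E\|\theta_\star\|\ge\frac d{12}\,\mathbb E\|\theta_\star\|. \qquad\square$$

### A.3 Proof of Corollary 5

Constants in this proof may depend on $\alpha$. Let $J=\lceil(1+\log T)^{1/(2\alpha)}\rceil$.

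For the upper bound, use (6). The quantities $S$, $T\epsilon_T$ and $\mathbb Eb$ are all $O(1)$. Lemma 2 with $q=1/(2\alpha)$ gives $j\,s_{(j)}^q\le12\alpha\sqrt j$, that is, $s_{(j)}\lesssim j^{-\alpha}$. Hence
$$\mathbb E\sum_{j\le N}\min(\Lambda s_{(j)},b)\lesssim J\,\mathbb Eb+J^{1-\alpha}\,\mathbb E\Lambda\lesssim J.$$

For the lower bound, the hypercube in Section A.1 is centered and forces regret of order $L_T$. Lemma 4 with $\mathcal A=\{0,e_1\}$ forces regret of order one.

It remains to treat the case $m:=\lfloor(\frac1{10}\log T)^{1/(2\alpha)}\rfloor\ge2$. Apply Lemma 4 with $\mathcal A_0=\{e_1\}$ and $u_i=e_i$ for $2\le i\le m$. The event $1\le h_i\le2$ has probability at least
$$\mathbb P(1\le\theta_1\le2)\Big(1-\tfrac14\sum_{l\ge2}\tau_l^2\Big)\gtrsim1.$$
On this event, $\mathbb E[(h_i-Y_i)_+\mid h_i]\ge1$, and (9) gives
$$T\,\mathbb E[(Y_i-h_i)_+\mid h_i]\ge T\tau_i\,\varphi(4/\tau_i)\ge Te^{-10/\tau_i^2}\ge1.$$
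Every policy therefore has regret $\gtrsim m-1\gtrsim J$. $\square$
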